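# Optimal Rejection Sampling for Lattice Signatures: Lower Bounds by Functional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiat–Shamir lattice signatures hide a secret shift by adding a mask and applying rejection sampling. Their minimum length is understood for perfect samplers. A negligible statistical error permits much shorter signatures, and no matching lower bound has been known in that case. We close this gap for arbitrary source and target distributions. In dimension $m$, uniform distributions on Euclidean balls minimize the expected norm up to a factor $1+1/m$, and every target has entropy at least the log-volume of the optimal ball minus one nat. For shifts of norm at most $t$, a fixed repetition rate $M>1$ and error $\varepsilon\to0$, the optimal norm is $(1+o(1))\,tm\sqrt{1-\varepsilon^{2/m}}/\ln M$. We also bound signers that use key-dependent masks and choose the signs of their challenges. For real, unstructured keys, this shows that iterative rejection sampling is asymptotically optimal, including the leading constant.

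## 1 Introduction

Lyubashevsky's method of Fiat–Shamir with aborts [1, 2] underlies the post-quantum signature standard ML-DSA [3]. The signer draws a mask $y$ from a source distribution $Q$ and adds a secret-dependent shift $v$ with $\|v\|\le t$. It keeps or discards $z=y+v$ so that the published vector is within statistical distance $\varepsilon$ of a public target $P$. The norm of $z$ governs the hardness of forgery, its entropy governs the signature length, and the expected number $M$ of attempts governs the signing time.

Devevey, Fawzi, Passelègue and Stehlé [4] asked which pair $(P,Q)$ gives the shortest signatures for a given $M$. For $\varepsilon=0$ they showed that the expected norm must be about $tm/\ln M$, and that uniform distributions on balls ("hyperballs") attain this. For $\varepsilon>0$, Gaussians and hyperballs reach order $t\sqrt{m\ln(M/\varepsilon)}/\ln M$, which can be far smaller. This imperfect regime was left without a lower bound, although it has been used since [2]. Gärtner [5] later shortened signatures again by letting the signer choose signs, which takes it outside the models of [4].

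Our approach comes from certified robustness. Zhang, Ye, Gong, Zhu and Liu [6] analyze randomized smoothing by optimizing over all $[0,1]$-valued functions. Lagrange duality turns this into a weighted discrepancy between a noise distribution and its shift. The same discrepancy governs signing, with the repetition rate in the role of the multiplier. A single family of test functions can therefore bound every sampler at once.

**Our Contributions** We determine the optimal length under imperfect rejection sampling, non-asymptotically and with no assumption on the shape of $P$ or $Q$ (Theorem 2). The bound extends to integer keys. We then treat signers with key-dependent masks, including a *parity rule* that covers the response rules of [5, 7, 8] (Theorem 3). Table 1 summarizes the results.

| Signer | Earlier lower bound | Optimal $\mathbb E\lVert z\rVert$ |
|---|---|---|
| $z=y+v$, perfect | sharp [4] | $tm/\ln M$ |
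| $z=y+v$, error $\varepsilon$ | none known to us | $tm\sqrt{1-\varepsilon^{2/m}}/\ln M$ |
| Parity rule, with aborts | none known to us | $(t/\pi)\sqrt{2m\ln k}$ |
| Parity rule, no aborts | none known to us | $(t/\pi)\sqrt{2m\ln(1/\varepsilon)}$ |

*Table 1: Optimal norms up to a factor $1+o(1)$, in the regimes of Corollaries 1, 2 and 4. In the last two rows the challenge has $k$ bits and $t$ bounds the columns of the key.*

## 2 Related Works

**Lattice Signatures** Uniform masks on a cube were used in [1], and Gaussian masks with a small error in [2]. BLISS [7] gives the shift a random sign, and [4] also proves a lower bound for perfect samplers of this bimodal kind. G+G [8] avoids aborts by combining key-dependent masks with Gaussian multiples of the key. Gärtner [5] processes the key one column at a time and couples each sign to the rejection step, a design implemented in [9]. Block and Polyanskiy [10] study approximate rejection sampling between two given distributions. Here both distributions are chosen by the designer.

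**Smoothing and Privacy** Besides the dual form, [6] proposes moving mass from the thin shell of a Gaussian toward its center. Excluding gains of that kind is the central step of our proof. Level sets of smoothing distributions are used in [11]. Differential privacy concerns the case $P=Q$. There, Steinke and Ullman [12] proved that a factor of order $\sqrt{\ln(1/\varepsilon)}$, in our notation, is necessary for counting queries. Wei, Bienstock and Polychroniadou [13] proved by a supporting-line argument that Gaussian noise minimizes the variance as $m\to\infty$ with the error fixed. We allow $P\ne Q$, finite dimension and arbitrarily small error, and we also bound entropy.

**Rearrangement** Szarek and Voiculescu [14] used Riesz's inequality to reduce restricted Minkowski sums of sets to balls; see also [15]. We apply their reduction to each pair of level sets. We then compare the levels through a cone, a test familiar from Shannon's sphere-packing bound [16].

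## 3 Signing as Functional Optimization

### 3.1 Background

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $B_r$ for the centered ball of radius $r$ in $\mathbb R^m$, and $|A|$ for volume. The law of $y+v$ with $y\sim Q$ is $Q_v$. Entropy $H$ is measured in nats, $\lfloor z\rceil=\lfloor z+\frac12\rfloor$ is coordinatewise rounding, and $\Phi$ is the standard normal distribution function.

**Admissible Pairs** A sampler knows $v$ and inspects independent masks $y_1,y_2,\dots\sim Q$. It stops at a possibly randomized stopping time $N$ and outputs $y_I+v$ for some $I\le N$. We call $(P,Q)$ *$(M,\varepsilon)$-admissible for $V$* if every $v\in V$ has a sampler with $\mathbb EN\le M$ whose output is within total variation distance $\varepsilon$ of $P$.

### 3.2 The Dual Problem

Let $\mathcal F$ be the class of measurable functions $\mathbb R^m\to[0,1]$. In analogy with [6], define

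$$\mathbb D(P\,\|\,MQ_v)=\sup_{f\in\mathcal F}\big\{\mathbb E_Pf-M\,\mathbb E_{Q_v}f\big\}.$$

The following facts are essentially standard (compare [4, 6, 10]).

**Theorem 1.** *Let $M\ge1$.*

*I) **(Dual form)** The pair $(P,Q)$ is $(M,\varepsilon)$-admissible for $V$ if and only if $\mathbb D(P\|MQ_v)\le\varepsilon$ for all $v\in V$.*

*II) **(Layers)** If $P$ and $Q$ have densities, and $A_s=\{P>s\}$, $G_s=\{MQ>s\}$, then*

$$\mathbb D(P\,\|\,MQ_v)=\int(P-MQ_v)_+=\int_0^\infty|A_s\setminus(G_s+v)|\,ds.$$

**Remark** The condition used in [4] is $\Pr_{z\sim P}[P(z)>MQ_v(z)]\le\varepsilon$. It implies ours, and the two agree on the hyperball pairs below. Our optimality results therefore hold under either definition.

All proofs are in Appendix A. As a first application, a narrow cone as test function recovers the bound of [4] for perfect samplers.

**Corollary 1.** *Let $m\ge2$ and $M>1$. If $(P,Q)$ is $(M,0)$-admissible for $B_t$, then $\mathbb E_P\|z\|\ge t/(M^{1/(m-1)}-1)$.*

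### 3.3 Trade-off Between Length and Repetitions

For a random shift $v\in V$ and any tests $f_v\in\mathcal F$, Theorem 1 gives

$$\underbrace{\mathbb E_v\mathbb E_Pf_v}_{\text{large if signatures are short}}\ \le\ \varepsilon+M\underbrace{\mathbb E_v\mathbb E_{Q_v}f_v}_{\text{price of one attempt}}.$$

A short signature forces the mask to point against $v$, which a fresh mask rarely does. When $\varepsilon=0$, the test may be an arbitrarily rare event. When $\varepsilon>0$, rare events carry no information. The designer may also mix radii, spending error and repetitions on a part of $P$ near the origin. A sharp lower bound must exclude every such mixture.

## 4 Optimality of Hyperballs

Throughout this section $m\ge3$, $1<M\le2^{m/2}$, $0<\varepsilon<1$ and $t>0$.

### 4.1 The Hyperball Radius

Let $U$ be uniform on $B_1$ and put $\Delta=M^{2/m}-1$. Let $u\in(-1,1)$ be the unique solution of

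$$\mathbb E\left[\left(1-\frac{U_1}{\sqrt{U_1^2+\Delta}}\right)\mathbf 1\{U_1>u\}\right]=\varepsilon,\tag{1}$$

and define

$$R(t)=\frac{t}{\sqrt{u^2+\Delta}-u}.$$

**Proposition 1.** *The uniform target on $B_R$ and the uniform source on $B_{M^{1/m}R}$ are $(M,\varepsilon)$-admissible for $B_t$ if and only if $R\ge R(t)$.*

This is the construction of [4], with its error computed exactly. Its expected norm is $\frac m{m+1}R$. After rounding, it is supported on at most $|B_{R+\sqrt m}|$ integer points, so its entropy is at most $\ln|B_R|+m^{3/2}/R$.

### 4.2 Norm and Entropy Bounds

We measure the smallness of the error by the dimension-free quantity

$$K=\frac{(\eta/\varepsilon)^{1/3}}{10\sqrt{\ln(eM)}},\qquad \eta=\min\{1,\ln M\}.$$

**Theorem 2.** *Suppose $K\ge3$. Let $V$ be any measurable set with $|V|=|B_t|$, and let $(P,Q)$ be $(M,\varepsilon)$-admissible for $V$. Write $R=R(t)$ and let $z\sim P$.*

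*I) **(Norm)** $\displaystyle\mathbb E\|z\|\ge\Big(\frac m{m+1}\Big)^2R$.*

*II) **(Entropy)** If $\ln|B_R|\le(K-1)m$, then $H(\lfloor z\rceil)\ge\ln|B_R|-1$.*

The hypotheses are mild. For $M=4$ and $\varepsilon=2^{-64}$ we have $K>10^5+1$, so part II applies whenever the hyperball uses fewer than $10^5$ nats per coordinate. The loss of one nat is for the whole signature.

The proof writes $(P,Q)$ as a mixture of pairs of level sets and replaces each pair by concentric balls. One cone test then gives an affine lower bound on the error of each layer, in terms of its repetition rate and its truncated inverse radius. The bound is exact at the hyperball of Proposition 1, so mixing radii gains nothing.

**Corollary 2.** *Fix $M>1$, and let $m\to\infty$ and $\varepsilon\to0$ at any relative rate. The infimum of $\mathbb E\|z\|$ over all pairs that are $(M,\varepsilon)$-admissible for $B_t$ is*

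$$(1+o(1))\,\frac{tm}{\ln M}\sqrt{1-\varepsilon^{2/m}}.\tag{2}$$

*If $\ln(1/\varepsilon)=o(m)$, this is $(1+o(1))\,t\sqrt{2m\ln(1/\varepsilon)}/\ln M$, and Gaussians attain it. The lower bound in (2) also holds when $\varepsilon$ bounds a logarithmic Rényi divergence of any order at least $1/2$, in either direction, in place of total variation.*

### 4.3 Integer Keys

Actual shifts are integer vectors. In module schemes they have the form $Cs$, where $s$ has small coefficients and $C$ is the matrix of multiplication by the challenge. Theorem 2 depends on $V$ only through its volume, so it covers both cases.

**Corollary 3.** *Suppose $K\ge3$ and $(P,Q)$ is $(M,\varepsilon)$-admissible for $V$.*

*I) Let $V=\mathbb Z^m\cap B_t$ with $t>\sqrt m$, and put $R'=R(t-\sqrt m)$. Then $\mathbb E\|z\|\ge(\frac m{m+1})^2R'-\sqrt{m/12}$. If $P$ is supported on $\mathbb Z^m$ and $\ln|B_{R'}|\le(K-1)m$, then $H(P)\ge\ln|B_{R'}|-1$.*

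*II) Let $V=C\{-L,\dots,L\}^m$, with $C$ invertible and $L\ge1$ an integer. Define $t'$ by $|B_{t'}|=(2L)^m|\det C|$. Then $\mathbb E\|z\|\ge(\frac m{m+1})^2R(t')-\|C\|_F/\sqrt{12}$.*

Rounding commutes with integer shifts, so it preserves admissibility for them. Hence (2) is also the optimum over $\mathbb Z^m$ when $t/\sqrt m\to\infty$.

## 5 Key-Dependent Masks and Chosen Signs

### 5.1 General Signers

Now the key is a matrix $S\in\mathbb R^{m\times k}$, and the source $Q^S$ may depend on it arbitrarily. Each attempt draws $y\sim Q^S$ and receives a fresh uniform challenge $c\in\{0,1\}^k$. After at most $M$ attempts on average, the signer selects one of them and publishes $(c,z)$. It has *error $\varepsilon$* if one law $P$ is within total variation distance $\varepsilon$ of the law of $(c,z)$ for every key. We consider two response rules.

- **Linear rule.** The response is $z=y+S(2c-\mathbf 1)$. The keys are all $S$ with $\|S(2c-\mathbf 1)\|\le t$ for every $c$.
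- **Parity rule.** The response is $z=y+Sc'$, where the signer picks any $c'\in\mathbb Z^k$ with $c'\equiv c\pmod 2$. The keys are all $S$ whose columns have norm at most $t$.

**Theorem 3.** *Let $1\le j\le k$ be an integer and $x>0$, with $d=\sqrt m-\sqrt j-x>0$. Put $M'=M+2^j(\varepsilon+e^{-x^2/2})$.*

*I) Under the linear rule,*
$$\mathbb E_P\left[\left(2\Phi\Big(\frac{td}{\sqrt j\,\|z\|}\Big)\right)^j\right]\le M'.$$

*II) Under the parity rule,*
$$\mathbb E_P\left[\left(1+\exp\Big(-\frac{\pi^2\|z\|^2}{2t^2d^2}\Big)\right)^j\right]\le M'.$$

The proof draws the test directions first, as Gaussian vectors, and takes the key to be their dual basis. Along these directions every target becomes a scale mixture of Gaussians.

### 5.2 Optimal Lengths

**Corollary 4.** *Let $\lambda=\min\{k,\ m/36,\ \log_2(1/\varepsilon)\}$.*

*I) **(Linear rule)** If $\lfloor\lambda\rfloor>2\ln(6M)$, then $\mathbb E_P\|z\|\ge t\sqrt{m\lfloor\lambda\rfloor}/(8\ln(6M))$.*

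*II) **(Parity rule with aborts)** Fix $M>1$ and let $\lambda\to\infty$. Every signer has*
$$\mathbb E_P\|z\|\ge(1-o(1))\frac t\pi\sqrt{2m\ln\lambda}.$$
*Some signer with zero error has $\mathbb E_P\|z\|\le(1+o(1))\frac t\pi\sqrt{2m\ln k}$.*

*III) **(Parity rule without aborts)** Let $M=1$ and $\varepsilon\to0$, with $\ln(1/\varepsilon)=o(m)$ and $\ln k=o(\ln(1/\varepsilon))$. The optimal value of $\mathbb E_P\|z\|$ is $(1+o(1))\frac t\pi\sqrt{2m\ln(1/\varepsilon)}$.*

By part I, for fixed $M>1$, key-dependent masks improve on (2) by at most a constant factor once $k\ge\log_2(1/\varepsilon)$. The bounds in part II match whenever $m$ and $\ln(1/\varepsilon)$ are at least $k^{1-o(1)}$, which is the usual cryptographic scaling. The matching signer combines Gärtner's iteration [5] with coset sampling as in [8]; our contribution is the lower bound.

## 6 Conclusion

Functional duality determines the length of signatures made by imperfect rejection sampling. Hyperballs are optimal up to a factor $1+1/m$, so neither a different shape nor extra mass near the center gives a real saving. Under the parity rule, iterative rejection sampling has the optimal leading constant.

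These bounds concern statistical hiding, and do not apply to schemes that hide the key only computationally. Theorem 3 also relies on real, unstructured keys. We leave its analogue for integer module keys open.

## A Proofs

We use two published results.

**Riesz's inequality** [17, Theorem 3.7]. For sets $A,G,V\subset\mathbb R^m$ of finite volume, $\int_V|A\cap(G+v)|\,dv$ does not decrease when all three are replaced by centered balls of the same volumes.

**Smallest singular value** [18, Theorem II.13]. For $j\le m$, an $m\times j$ matrix of independent standard Gaussians has smallest singular value at least $\sqrt m-\sqrt j-x$, except with probability at most $e^{-x^2/2}$.

### A.1 Proof for Theorem 1

Let $P'$ be the output law of a sampler. The event $\{N\ge i\}$ is independent of $y_i$, so for every measurable $A$,

$$P'(A)\le\sum_{i\ge1}\Pr[N\ge i,\ y_i+v\in A]=\mathbb EN\cdot Q_v(A)\le MQ_v(A).\tag{3}$$

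Thus $\mathbb E_Pf-M\mathbb E_{Q_v}f\le\mathbb E_Pf-\mathbb E_{P'}f\le\varepsilon$ for all $f\in\mathcal F$.

For the converse, take densities with respect to a common measure. The supremum defining $\mathbb D$ is attained at the indicator of $\{P>MQ_v\}$, and equals $\int(P-MQ_v)_+$. If this is at most $\varepsilon$, then $\min(P,MQ_v)$ has mass at least $1-\varepsilon$. Since $M\ge1$, there is a probability law $P'$ with $\min(P,MQ_v)\le P'\le MQ_v$, and it is within $\varepsilon$ of $P$. Accepting each candidate with probability $P'/(MQ_v)$ produces $P'$ after $M$ attempts on average.

Part II follows from $(a-b)_+=\int_0^\infty\mathbf 1\{b\le s<a\}\,ds$ for $a,b\ge0$. ∎

### A.2 Proof for Corollary 1

Let $v$ be uniform on the sphere of radius $t$, and let $\beta(\theta)$ be the normalized area of a cap of angular radius $\theta$. Take $f_v(z)=\mathbf 1\{z\ne v,\ \angle(z-v,-v)\le\theta\}$. Then $\mathbb E_v\mathbb E_{Q_v}f_v\le\beta(\theta)$, so $\mathbb E_P\mathbb E_vf_v\le M\beta(\theta)$.

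For $z\neq0$ and $\varphi=\angle(z,-v)<\pi/2$,

$$\tan\angle(z-v,-v)=\frac{\|z\|\sin\varphi}{t+\|z\|\cos\varphi}.$$

Fix $0<a<1+t/\|z\|$. For small $\theta$ we get $f_v(z)=1$ whenever $\varphi\le a\theta$. Also $f_v(0)=1$. Since $\beta(a\theta)/\beta(\theta)\to a^{m-1}$ as $\theta\to0$, Fatou's lemma gives $\mathbb E_P(1+t/\|z\|)^{m-1}\le M$. Jensen's inequality completes the proof. ∎

### A.3 Proof for Proposition 1

The density of $U_1$ is $\kappa(1-x^2)_+^{(m-1)/2}$, where $\kappa=\Gamma(\frac m2+1)/(\sqrt\pi\,\Gamma(\frac{m+1}2))$ is the ratio of the volumes of the unit balls in dimensions $m-1$ and $m$. Log-convexity of $\Gamma$ gives

$$\frac m{2\pi}\le\kappa^2\le\frac{m+1}{2\pi}.\tag{4}$$

Put $\rho=M^{1/m}$, and for $r,\mu\ge0$ define

$$\operatorname{err}(r,\mu)=\Pr\big[\|U+re_1\|>\mu^{1/m}\big].$$

For the hyperball pair, $P$ and $MQ$ have the same height, so $\mathbb D(P\|MQ_v)=\operatorname{err}(\|v\|/R,M)$. Slicing perpendicular to $e_1$ gives

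$$1-\operatorname{err}(r,M)=\kappa\int\big(\min\{1-(x-r)^2,\ \rho^2-x^2\}\big)_+^{(m-1)/2}dx.$$

The first entry of the minimum is the smaller one exactly when $x\le r+w(r)$, where $w(r)=(\Delta-r^2)/(2r)$. Hence

$$\partial_r\operatorname{err}(r,M)=\kappa\,(1-w(r)^2)^{(m-1)/2}\qquad(\rho-1<r<\rho+1).$$

On this interval $w$ decreases from $1$ to $-1$, with inverse $r=\sqrt{w^2+\Delta}-w$. The error is $0$ to its left and $1$ to its right.

Integrate the derivative and substitute $w$ for $r$. This shows that $\operatorname{err}(r,M)$ is the left side of (1) at $u=w(r)$. So (1) has a unique solution, and $\operatorname{err}(r,M)\le\varepsilon$ exactly when

$$r\le r_*:=\sqrt{u^2+\Delta}-u=t/R(t).\qquad∎$$

### A.4 Proof for Theorem 2

#### A.4.1 Estimates for the optimal hyperball

**Lemma 1.** *Suppose $\varepsilon<\eta/8$. Then $u>0$. With $p=\Pr[U_1>u]$ and $\Lambda=\ln(e/(2p))\ge1$,*

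$$\frac{\eta p}{4\Lambda}\le\varepsilon\le p,\qquad 2p\le(1-u^2)^{m/2},\qquad(1-u^2)^{(m+1)/2}\le5p\sqrt\Lambda.$$

*Proof.* For $0\le x<1$, put $T(x)=\Pr[U_1>x]$ and $\Lambda(x)=\ln(e/(2T(x)))$. The cap $\{U_1>x\}$ lies in a half-ball of radius $\sqrt{1-x^2}$ centered at $xe_1$. Therefore

$$2T(x)\le(1-x^2)^{m/2}\le e^{-mx^2/2}.$$

In particular $mU_1^2\le2\ln(1/(2T(U_1)))$ when $U_1>0$. Given $U_1>x$, the variable $T(U_1)$ is uniform on $(0,T(x))$, so

$$\mathbb E[mU_1^2\mid U_1>x]\le2\Lambda(x).\tag{5}$$

For $U_1>0$, the weight in (1) is at most $1$. Since $1-\sqrt{1-a}\ge a/2$ and $\Delta\ge(2\ln M)/m$, it is at least

$$\frac{\Delta}{2(U_1^2+\Delta)}\ge\frac{\ln M}{mU_1^2+2\ln M}.$$

By Jensen's inequality and (5), the left side of (1) at threshold $x$ is at least

$$T(x)\,\frac{\ln M}{2\Lambda(x)+2\ln M}\ge\frac{\eta\,T(x)}{4\Lambda(x)}.$$

At $x=0$ this equals $\eta/8$, so $u>0$. Taking $x=u$ gives the first two claims. Finally, (5) and the Cauchy–Schwarz inequality give

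$$\frac\kappa{m+1}(1-u^2)^{(m+1)/2}=\mathbb E[U_1\mathbf 1\{U_1>u\}]\le p\sqrt{2\Lambda/m}.$$

The last claim follows from (4) and $2\sqrt\pi\,(m+1)/m\le5$. ∎

#### A.4.2 A bound valid for every layer

**Lemma 2.** *If $K\ge3$, there are $\beta,\gamma>0$ such that for all $r,\mu\ge0$,*

$$\operatorname{err}(r,\mu)\ge\varepsilon-\beta(\mu-M)+\gamma\big(\min\{r/r_*,K\}-1\big).\tag{6}$$

*Proof.* The hypothesis implies $\varepsilon<\eta/8$, so $u>0$ and $r_*^2=\Delta-2r_*u<\Delta\le1$. Define $\theta\in(0,\pi/2)$ by

$$\cot\theta=\frac{r_*+u}{\sqrt{1-u^2}}.$$

Then $r_*<\min\{1,\cot\theta\}$. Let $\mathcal C$ be the cone of half-angle $\theta$ around $e_1$, and put

$$\beta=\Pr[U\in\mathcal C],\qquad g(r)=\Pr[U+re_1\in\mathcal C],\qquad\omega=(1-u^2)^{(m-1)/2}.$$

**The cone test.** The part of $\mathcal C$ inside $B_{\mu^{1/m}}$ has volume $\beta\mu|B_1|$. Thus

$$g(r)\le\operatorname{err}(r,\mu)+\beta\mu.\tag{7}$$

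Equality holds at $(r_*,M)$. Indeed, the ball $B_1+r_*e_1$ contains the origin. Its radial function decreases with the angle from $e_1$, and at angle $\theta$ it equals $\sqrt{(r_*+u)^2+1-u^2}=\rho$. This ball therefore contains $B_\rho\cap\mathcal C$, and its part outside $\mathcal C$ lies in $B_\rho$. Hence

$$g(r_*)=\varepsilon+\beta M.\tag{8}$$

**A supporting line.** For $0\le r\le\cot\theta$, define $\psi\in[0,\frac\pi2-\theta]$ by $\sin\psi=r\sin\theta$. Consider a chord of $B_1+re_1$ parallel to $e_1$, at distance $h$ from the axis. As $r$ increases, its length inside $\mathcal C$ grows at unit rate while it crosses the boundary of the cone, and is otherwise constant. It crosses that boundary when $(h\cot\theta-r)^2+h^2<1$, that is, when $\sin(\psi-\theta)<h<\sin(\psi+\theta)$. Integrating over chords gives

$$g'(r)=\kappa\Big[\sin^{m-1}(\psi+\theta)-\big(\sin(\psi-\theta)\big)_+^{m-1}\Big].$$

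In particular $g'(r_*)=\kappa\omega$.

For $r\le\min\{1,\cot\theta\}$ the second term vanishes and $g'$ is increasing. For $1\le r\le\cot\theta$ we have $\theta\le\psi\le\frac\pi2-\theta$. Use $a^n-b^n\ge(a-b)^n$ for $a\ge b\ge0$ and $n=(m-1)/2\ge1$, together with

$$\sin^2(\psi+\theta)-\sin^2(\psi-\theta)=\sin2\psi\,\sin2\theta\ge\sin^22\theta.$$

This gives $g'(r)\ge\kappa\sin^{m-1}2\theta=g'(1)\ge g'(r_*)$. So $g$ lies above its tangent at $r_*$ on all of $[0,\cot\theta]$.

For $r\ge\cot\theta$, the half-ball $\{U+re_1:U_1\ge0\}$ lies in $\mathcal C$, so $g(r)\ge\frac12$. With $\gamma=r_*\kappa\omega$ we obtain, for every $r\ge0$,

$$g(r)\ge\min\Big\{\tfrac12,\ g(r_*)+\gamma(r/r_*-1)\Big\}.\tag{9}$$

**The truncation level.** The set $(B_1+r_*e_1)\cap\mathcal C$ is a cap together with a cone of height $r_*+u=\sqrt{u^2+\Delta}\le\sqrt2$ and base radius $\sqrt{1-u^2}$. By Lemma 1 and (4),

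$$g(r_*)=p+\frac{\kappa\omega(r_*+u)}m\le\frac\omega2+\frac\omega2=\omega.$$

Since $2^x-1\le x$ on $[0,1]$, we have $r_*^2<\Delta\le(2\log_2M)/m$. With (4) this gives $\gamma\le\omega\sqrt{\ln M}$.

As $m\ge3$, Lemma 1 gives $\omega^2\le5p\sqrt\Lambda$ and $p\le4\Lambda\varepsilon/\eta$. Therefore

$$\omega^3\le4\cdot5^{3/2}\,p^{1/2}\Lambda^{7/4}\,\frac\varepsilon\eta\le125\,\frac\varepsilon\eta.$$

Here we used that $p^{1/2}\Lambda^{7/4}=\sqrt{e/2}\,e^{-\Lambda/2}\Lambda^{7/4}$ is largest at $\Lambda=7/2$, where it is less than $2$. By the definition of $K$,

$$g(r_*)+\gamma(K-1)\le K\omega\sqrt{\ln(eM)}\le\tfrac12.$$

So (9) implies $g(r)\ge g(r_*)+\gamma(\min\{r/r_*,K\}-1)$. Combining this with (7) and (8) proves (6). ∎

#### A.4.3 Averaging over layers

**Reduction to densities.** Add an independent uniform vector $w\in[0,\delta]^m$ to both $z$ and $y$. This preserves admissibility, because $\mathbb E_wf(\cdot+w)\in\mathcal F$ for $f\in\mathcal F$. It changes $\mathbb E\|z\|$ by at most $\delta\sqrt m$.

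For $\delta<1$, the difference $\lfloor z+w\rceil-\lfloor z\rceil$ lies in $\{0,1\}^m$, and it tends to zero in probability as $\delta\to0$. Hence $H(\lfloor z+w\rceil)\le H(\lfloor z\rceil)+o(1)$. We may therefore assume that $P$ and $Q$ have densities.

**The random layer.** Draw $(z,s)$ uniformly from $\{0<s<P(z)\}$. Then $z\sim P$, the level $s$ has density $|A_s|$, and given $s$ the point $z$ is uniform on $A_s$. Define random variables $a$, $\mu$ and $Y$ by

$$|B_a|=|A_s|,\qquad\mu=|G_s|/|A_s|,\qquad Y=R/a.$$

Then $\mathbb E\mu\le\int_0^\infty|G_s|\,ds=M$.

Average Theorem 1(II) over $v\in V$ and apply Riesz's inequality at each level. With $W$ uniform on $B_1$ and independent of $s$, this gives

$$\varepsilon\ge\mathbb E\operatorname{err}\big(t\|W\|/a,\ \mu\big).$$

Since $t/a=r_*Y$, Lemma 2 yields $\mathbb E\min\{\|W\|Y,K\}\le1$. Now $\min\{\|W\|Y,K\}\ge\|W\|\min\{Y,K\}$ and $\mathbb E\|W\|=m/(m+1)$. Thus

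$$\mathbb E\min\{Y,K\}\le Y_0:=1+\frac1m.\tag{10}$$

**Part I.** For every $Y>0$,

$$\frac1Y\ge\frac2{Y_0}-\frac{\min\{Y,K\}}{Y_0^2}.$$

For $Y\le K$ this is the tangent inequality at $Y_0$. For $Y>K$ the right side is negative, because $K\ge3>2Y_0$. By (10), $\mathbb Ea=R\,\mathbb E(1/Y)\ge R/Y_0$. Among sets of a given volume, the centered ball has the least average norm. So $\mathbb E\|z\|\ge\frac m{m+1}\mathbb Ea\ge(\frac m{m+1})^2R$.

**Part II.** Given $s$, each value of $\lfloor z\rceil$ has probability at most $\min\{1,1/|A_s|\}$. Put $\ell=\frac1m\ln|B_R|\le K-1$. Conditioning does not increase entropy, and $|A_s|=|B_R|Y^{-m}$, so

$$H(\lfloor z\rceil)\ge\mathbb E(\ln|A_s|)_+=\ln|B_R|-m\,\mathbb E\min\{\ln Y,\ell\}.$$

Finally, $\min\{\ln Y,\ell\}\le\min\{Y,K\}-1$, whose expectation is at most $1/m$ by (10). ∎

### A.5 Proof for Corollaries 2 and 3

**Corollary 2.** Here $K\to\infty$, so the optimum is $(1+o(1))R(t)$ by Proposition 1 and Theorem 2. Lemma 1 gives $\varepsilon\le p\le(4\varepsilon/\eta)\ln(e/(2\varepsilon))$, so $\ln(1/p)\sim\ln(1/\varepsilon)$. Its other two inequalities then give

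$$\ln\frac1{1-u^2}\sim\frac2m\ln\frac1\varepsilon.$$

For $a,x>0$, the ratio $(1-e^{-ax})/(1-e^{-x})$ lies between $1$ and $a$. Hence $u^2\sim1-\varepsilon^{2/m}$, and in particular $mu^2\to\infty$. Since $\Delta\sim(2\ln M)/m$,

$$R(t)=\frac{t(\sqrt{u^2+\Delta}+u)}\Delta\sim\frac{tmu}{\ln M}.$$

This proves (2).

For $P=Q=\mathcal N(0,\sigma^2I)$ and $z\sim P$, the variable $\ln(P(z)/Q_v(z))$ is Gaussian with mean $\|v\|^2/(2\sigma^2)$ and variance $\|v\|^2/\sigma^2$. It exceeds $\ln M$ with probability at most $\varepsilon$ once $(\sigma/t)\ln M-t/(2\sigma)\ge\sqrt{2\ln(1/\varepsilon)}$. This holds for some $\sigma\sim t\sqrt{2\ln(1/\varepsilon)}/\ln M$, and $\mathbb E\|z\|\le\sigma\sqrt m$.

For the last claim, let $P'$ be the output law. Rényi divergence increases with its order and is symmetric at order $1/2$, where it is at least $\int(\sqrt P-\sqrt{P'})^2$. For $a>1$ we have, pointwise,

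$$(P-a^2P')_+\le\frac{a+1}{a-1}\big(\sqrt P-\sqrt{P'}\big)^2.$$

By (3) and Theorem 1, the pair is $(a^2M,\frac{a+1}{a-1}\varepsilon)$-admissible. Apply (2) with $a$ fixed, and then let $a\downarrow1$. ∎

**Corollary 3.** In part I put $C=I$. Let $w$ be uniform on $[-\frac12,\frac12)^m$, independent of $y$ and $z$. For $x\in\mathbb R^m$, write $x+w=n+w'$ with $n=\lfloor x+w\rceil$. Then $w'$ has the same law as $w$, and $\|n-x\|_\infty<1$.

Thus $Cn\in V$ whenever $x\in B_{t-\sqrt m}$ in part I, or $x\in[-L,L]^m$ in part II. For such $x$, conditioning on $w$ and applying Theorem 1 gives, for every $f\in\mathcal F$,

$$\mathbb Ef(z+Cw')\le\varepsilon+M\,\mathbb Ef(y+Cn+Cw')=\varepsilon+M\,\mathbb Ef(y+Cw+Cx).$$

So the laws of $z+Cw$ and $y+Cw$ are admissible for $B_{t-\sqrt m}$ or for $C[-L,L]^m$, respectively. Apply Theorem 2, using $\mathbb E\|Cw\|\le\|C\|_F/\sqrt{12}$. For the entropy claim, note that $\lfloor z+w\rceil=z$ when $z\in\mathbb Z^m$. ∎

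### A.6 Proof for Theorem 3

Put $b=t/\sqrt j$ for the linear rule and $b=t$ for the parity rule. Let $\Xi$ be an $m\times j$ matrix with independent $\mathcal N(0,(bd)^{-2})$ entries and columns $\xi_1,\dots,\xi_j$. Let $S$ be $\Xi(\Xi^\top\Xi)^{-1}$ followed by $k-j$ zero columns, so that $\Xi^\top S=[I_j\ \ 0]$.

Except with probability $e^{-x^2/2}$, the smallest singular value of $\Xi$ is at least $1/b$. On that event $S$ has operator norm at most $b$, so it is a valid key.

Use the tests

$$f_\Xi(c,z)=\prod_{i\le j}\mathbf 1\{(2c_i-1)\langle\xi_i,z\rangle<1\}\quad\text{(linear)},\qquad f_\Xi(c,z)=\prod_{i\le j}\cos^2\frac{\pi\langle\xi_i,z\rangle}2\quad\text{(parity)}.$$

On a response made with the key $S$, these equal, respectively,

$$\prod_{i\le j}\mathbf 1\{(2c_i-1)\langle\xi_i,y\rangle<0\}\qquad\text{and}\qquad\prod_{i\le j}\cos^2\frac{\pi(\langle\xi_i,y\rangle+c_i)}2.$$

Both depend only on $(y,c)$. For each $y$, both have average at most $2^{-j}$ over a uniform $c$.

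As in (3), the law of the selected pair $(y,c)$ is at most $M$ times the law of one attempt. Hence $\mathbb E_Pf_\Xi\le\varepsilon+M2^{-j}$ whenever $S$ is valid. Averaging over $\Xi$ gives

$$2^j\,\mathbb E_P\mathbb E_\Xi f_\Xi\le M'.$$

The law $P$ does not depend on $\Xi$. For fixed $(c,z)$, the variables $\langle\xi_i,z\rangle$ are independent centered Gaussians with standard deviation $\|z\|/(bd)$. So $\mathbb E_\Xi f_\Xi$ equals $\Phi(bd/\|z\|)^j$ for the linear rule, and $2^{-j}(1+e^{-\pi^2\|z\|^2/(2b^2d^2)})^j$ for the parity rule. ∎

### A.7 Proof for Corollary 4

**Linear rule.** Take $j=\lfloor\lambda\rfloor$ and $x=2\sqrt j$. Then $d\ge\sqrt m/2$ and $M'\le M+2\le3M$. Put $s=td/(\sqrt j\|z\|)$. By Theorem 3 and Markov's inequality, $j\ln(2\Phi(s))\le\ln(6M)$ with probability at least $1/2$.

The function $\ln(2\Phi)$ is increasing and concave, vanishes at $0$, and exceeds $1/2$ at $1$. Hence $\ln(2\Phi(s))\ge\min\{s,1\}/2$. Since $j>2\ln(6M)$, on this event $s\le2\ln(6M)/j$. Thus $\|z\|\ge t\sqrt{mj}/(4\ln(6M))$ with probability at least $1/2$, which proves part I.

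**Parity rule, lower bounds.** Theorem 3 and Bernoulli's inequality give

$$\mathbb E_P\exp\Big(-\frac{\pi^2\|z\|^2}{2t^2d^2}\Big)\le\zeta:=\frac{M'-1}j.$$

For fixed $a\in(0,1)$, Markov's inequality shows that $\pi^2\|z\|^2\le2at^2d^2\ln(1/\zeta)$ has probability at most $\zeta^{1-a}$. So if $\zeta\to0$ and $d\sim\sqrt m$, then

$$\mathbb E_P\|z\|\ge(1-o(1))\frac t\pi\sqrt{2m\ln(1/\zeta)}.$$

For part II take $j=\lfloor\lambda/\ln\lambda\rfloor$ and $x=2\sqrt j$, which gives $\zeta\le3M/j$. For part III take $j=1$ and $x=\sqrt{2\ln(1/\varepsilon)}$, which gives $\zeta=4\varepsilon$. In both cases $d\sim\sqrt m$.

**Parity rule, upper bounds.** Given $M_1>1$, put

$$q=\frac{M_1-1}{3M_1+1}<\frac13,\qquad\sigma^2=\frac{2t^2}{\pi^2}\ln\frac1q,$$

so that $M_1=(1+q)/(1-3q)$. Start an attempt with $z=y\sim\mathcal N(0,\sigma^2I)$ and process the columns $s_1,\dots,s_k$ of $S$ in turn. If $c_i=0$ or $s_i=0$, keep $z$ and continue with probability $1/M_1$.

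Otherwise write $z=z_\perp+\alpha s_i$ with $z_\perp\perp s_i$. Then $\alpha\sim\mathcal N(0,\sigma^2/\|s_i\|^2)$ is independent of $z_\perp$. The residue of $\alpha$ modulo $2$ has density $\vartheta/2$, where

$$\vartheta(\alpha)=1+2\sum_{n\ge1}e^{-\pi^2n^2\sigma^2/(2\|s_i\|^2)}\cos(\pi n\alpha)\in\Big[\frac{1-3q}{1-q},\ \frac{1+q}{1-q}\Big].$$

Continue with probability $\vartheta(\alpha+1)/(M_1\vartheta(\alpha))\le1$, and abort the attempt otherwise. If it continues, replace $\alpha$ by a sample of $\mathcal N(0,\sigma^2/\|s_i\|^2)$ conditioned on the coset $\alpha+1+2\mathbb Z$. This adds an odd multiple of $s_i$ to $z$.

The step survives with probability exactly $1/M_1$. Given survival, the new residue has density $\vartheta/2$, so $z$ is again $\mathcal N(0,\sigma^2I)$. Thus an attempt succeeds with probability $M_1^{-k}$, whatever $S$ and $c$ are. A successful attempt has a uniform challenge and an independent Gaussian response, with

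$$\mathbb E\|z\|\le\sigma\sqrt m=\frac t\pi\sqrt{2m\ln(1/q)}.$$

For part II choose $M_1=M^{1/k}$, so that $q\sim(\ln M)/(4k)$. For part III choose $M_1^{-k}=1-\varepsilon$, and output $(c,y+Sc)$ if the single attempt fails. The error is then at most $\varepsilon$, and $q\sim\varepsilon/(4k)$. ∎
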